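\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\Nat}{\operatorname{Nat}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cov}{\operatorname{cov}}

\title{A Rate Trichotomy for Agnostic List Learning}
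\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agnostic list learner predicts $k$ labels and competes with the best concept in a class. Pabbaraju~\cite{Pab26} bounded its excess risk at the rate $n^{-1/2}$ and showed that this is optimal in the worst case. We classify the rates of individual classes, for every $k$. Up to logarithmic factors, the rate is constant, $n^{-1/2}$, or at most $n^{-1}$, and a new combinatorial dimension decides between the last two cases. For a given class, the rate $n^{-1/2}$ occurs for at most one value of $k$. The direct sum that causes this rate also shows that agnostic transductive learning can require polynomially more examples than agnostic PAC learning. This answers a question of Dughmi, Kalayci, and York~\cite{DKY25}.
\end{abstract}

\section{Introduction}

Let $C\subseteq\Y^{\X}$ be a concept class and let $k\geq1$. In the model of Charikar and Pabbaraju~\cite{CP23}, a learner assigns a list of $k$ labels to each point and errs when the true label is not on the list. Its error is compared with that of the best single concept in $C$. We denote the minimax expected excess risk after $n$ examples by
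\[
  \eps_k(n\mid C).
\]

For $k=1$, the DS and Natarajan dimensions determine this curve for every class, up to logarithmic factors~\cite{CEH25,Pab26}. For general $k$, the curve tends to zero exactly when the $k$-DS dimension is finite~\cite{CP23}, and the best known bound is
\begin{equation}\label{eq:known}
  \eps_k(n\mid C)=\widetilde O\left(\frac{\DS_k(C)}{n}+\sqrt{\frac{k\Nat_k(C)}{n}}\right).
\end{equation}
It is due to Pabbaraju~\cite{Pab26}, who also shows that it is tight in the worst case over classes. As he observes, a list can hedge between concepts, so the usual lower bound does not extend to $k\geq2$. This leaves open which classes need the square-root term, and what the rate is for the others. We answer both questions.

Our starting point is the rate separation of More, Das, and Gupta~\cite{MDG26} for $k=1$. They obtain the rate $n^{-1/2}$ from the class $\F$ of two constant functions, obtain $\sqrt{r/n}$ from a direct sum containing $r$ bits that can be biased separately, and so distinguish classes of the same apparent complexity. For $k\geq2$ the class $\F$ is trivial, because one list holds both constants. Its direct sum with the class of all $k$-valued functions is not, because each constant now fills a whole list. We prove that large copies of this direct sum, with some labels possibly identified, are the only cause of the square-root term. Every learnable class without them has excess risk $O(n^{-1}\log^2n)$ under every distribution. In particular, one label more than is needed for learnability always lowers the sample complexity from $\widetilde O(\eps^{-2})$ to $\widetilde O(\eps^{-1})$.

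Finite copies of the direct sum settle a second problem. Dughmi, Kalayci, and York~\cite{DKY25} reduced agnostic PAC learning to agnostic transductive learning for bounded losses, proved the converse for binary classification, and asked whether the converse holds more broadly. Dewasurendra~\cite{Dew26} proved it for multiclass classification, up to logarithmic factors. We show that it fails by a factor of order $\eps^{-1/3}$ for lists of size two on four labels.

We know of no earlier classification of these rates for $k\geq2$. Li, Han, Jiang, and Gao~\cite{LHJG26} prove square-root lower bounds against the best \emph{list} of concepts, which is a stronger benchmark. Hiding random labels at many points is the device behind the worst-case lower bound in~\cite{Pab26}, and our lower bound uses it as well. Combining an empirical minimizer with a distant competitor comes from aggregation~\cite{Aud07} and from classification with abstention~\cite{BZ21}. Our key lemma adapts the counting of shattered sets in~\cite{AHHM21} and the voting by shattered sets in~\cite{Han12}. The dimension we introduce is related in spirit to the mutual VC dimension of Hu and Peale~\cite{HP23}.

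\section{Preliminaries}\label{sec:preliminaries}

Write $[n]=\{1,\ldots,n\}$. Logarithms are natural. The letters $c$ and $K$ denote positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants. Classes are nonempty. To avoid questions of measurability, all distributions have countable support.

A $k$-list function $\mu$ assigns to each $x\in\X$ a set $\mu(x)\subseteq\Y$ of at most $k$ labels. Its loss under a distribution $D$ on $\X\times\Y$ is
\[
  L_D(\mu)=\Prb_{(x,y)\sim D}\bigl(y\notin\mu(x)\bigr),
\]
and its accuracy is $1-L_D(\mu)$. A concept is regarded as a $1$-list function. The agnostic $k$-list learning curve is
\[
  \eps_k(n\mid C)=\inf_A\sup_D\Bigl(\E_{S\sim D^n}\bigl[L_D(A(S))\bigr]-\inf_{h\in C}L_D(h)\Bigr),
\]
where $A$ ranges over possibly randomized rules that output $k$-list functions. The direct sum $C_1\otimes C_2$ consists of the maps $(x_1,x_2)\mapsto(h_1(x_1),h_2(x_2))$ with $h_i\in C_i$; see~\cite{HMW24}.

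A class \emph{realizes} the box $B_1\times\cdots\times B_m\subseteq\Y^m$ on a sequence $x_1,\ldots,x_m$ if every vector in the box equals $(h(x_1),\ldots,h(x_m))$ for some $h$ in the class. Points may repeat. For $m=0$ the condition says that the class is nonempty. The $k$-Natarajan dimension $\Nat_k(C)$ is the supremum of the lengths of boxes realized by $C$ whose sides have size $k+1$. The $k$-DS dimension $\DS_k(C)$ is the supremum of the lengths of sequences on which the restriction of $C$ contains a finite nonempty set with the following property: for each member and each coordinate, at least $k$ other members differ from it in that coordinate only.

We define the \emph{twin dimension} $\tau_k(C)$ as the supremum of the integers $m$ for which $C$ realizes two boxes
\[
  B_1^0\times\cdots\times B_m^0
  \qquad\text{and}\qquad
  B_1^1\times\cdots\times B_m^1
\]
on one sequence, with $|B_i^0|=|B_i^1|=k$ and $B_i^0\neq B_i^1$ for every $i$. The definitions give, for $k\geq2$,
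\begin{equation}\label{eq:dimensions}
  \Nat_k(C)\leq\tau_k(C)\leq\Nat_{k-1}(C)\leq\DS_{k-1}(C),
  \qquad
  \DS_k(C)\leq\DS_{k-1}(C).
\end{equation}
Repeating one point shows that $\tau_1(C)=\infty$ whenever $|C|\geq2$. If $\DS_k(C)=0$, then $C$ takes at most $k$ values at each point and there is nothing to learn. Otherwise $\tau_k(C)\geq1$.

We call $C$ \emph{dilutable} if $\Y$ is infinite or if all concepts in $C$ agree at some point. In that case, for every $\eta>0$ there is a distribution $D_0$ such that
\begin{equation}\label{eq:dilute}
  L_{D_0}(\mu)\geq L_{D_0}(h)-\eta
\end{equation}
for every $k$-list function $\mu$ and every $h\in C$. Indeed, take one point with a label uniform on at least $k/\eta$ values, or take the point of agreement with its common label.

Three known facts will be needed. The first is the realizable bound of~\cite[Theorem~1 and Section~2.2]{Pab26}: if $d=\DS_k(C)<\infty$, then the deterministic one-inclusion rule $A_0$ outputs $k$-list functions and satisfies
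\begin{equation}\label{eq:realizable}
  \E_{S\sim D^t}\bigl[L_D(A_0(S))\bigr]\leq\frac{d}{t+1}
\end{equation}
whenever some $h\in C$ has $L_D(h)=0$. The second consists of the standard estimates for $N\sim\Bin(n,p)$:
\begin{gather}
  \Prb(N\geq2\nu)\leq e^{-\nu/3}\ \text{ if }np\leq\nu,
  \qquad
  \Prb(N\leq\nu/2)\leq e^{-\nu/8}\ \text{ if }np\geq\nu,
  \label{eq:chernoff}\\
  \E\left[\frac{p}{N+1}\right]\leq\frac1{n+1}.
  \label{eq:inverse}
\end{gather}
The third is the averaged form of Assouad's lemma, combined with Pinsker's inequality.

\begin{lemma}[{Assouad's lemma; \cite[Chapter~2]{Tsy09}}]\label{lem:assouad}
Let $\theta$ be uniform on $\{0,1\}^r$, and let an observation have law $P_\theta$ given $\theta$. Suppose that $\KL(P_\theta\|P_{\theta'})\leq1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then every estimator $\widehat\theta$ satisfies
\[
  \frac1r\sum_{j=1}^r\Prb(\widehat\theta_j\neq\theta_j)\geq\frac14.
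\]
\end{lemma}

\section{Main result}\label{sec:main-result}

\begin{theorem}[Rate trichotomy]\label{thm:main}
Let $k\geq1$, and let $C$ be a class with $d=\DS_k(C)\geq1$ and $\tau=\tau_k(C)$. The following statements hold for all $n\geq1$.
\begin{enumerate}
\item[(a)] If $d=\infty$, then $\eps_k(n\mid C)\geq1/(k+1)$.
\item[(b)] If $d<\infty$ and $\tau=\infty$, then
\begin{equation}\label{eq:slow}
  \frac{1}{16k\sqrt n}\leq\eps_k(n\mid C)\leq Kk^3\log^2(2n)\sqrt{\frac dn}.
\end{equation}
\item[(c)] If $d<\infty$ and $\tau<\infty$, then
\begin{equation}\label{eq:fast}
  \eps_k(n\mid C)\leq Kk^3\log^2(2n)\,\frac{d+\sqrt{d\tau}}{n}.
\end{equation}
If $C$ is also dilutable, then
\begin{equation}\label{eq:fast-lower}
  \eps_k(n\mid C)\geq\frac{c}{k^2}\min\left\{\frac1{\sqrt n},\frac{\tau^{1/3}}{n}\right\}.
\end{equation}
\end{enumerate}
Consequently, if $k\geq2$ and $\DS_{k-1}(C)<\infty$, then
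\[
  \eps_k(n\mid C)\leq Kk^3\log^2(2n)\,\frac{\DS_{k-1}(C)}{n}.
\]
\end{theorem}

The last assertion follows from~\eqref{eq:dimensions} and~\eqref{eq:fast}. It shows that case~(b) can occur only at the smallest list size for which $C$ is learnable. Part~(a) and the upper bound in~(b) are known~\cite{CP23,Pab26} and are included to complete the classification. Some hypothesis is needed for~\eqref{eq:fast-lower}: for the three constants on three labels, listing the two most frequent labels has excess risk at most $e^{-cn}$.

At the smallest list size, both (b) and (c) occur when $k\geq2$. Let $\Q=[k]^{\mathbb N}$, let $\F$ consist of the constants $0$ and $1$, and consider
\[
  \F\otimes\Q
  \qquad\text{and}\qquad
  \Q\cup\{\text{the constants }k+1,\ldots,2k\}.
\]
Each class takes $2k$ values at a point, and at most $k$ once the value at another point is fixed. Hence, for both classes, $\DS_j$ and $\Nat_j$ are infinite for $j<k$, equal to $1$ for $k\leq j<2k$, and equal to $0$ for $j\geq2k$. The first class realizes boxes of every length with sides $\{0\}\times[k]$ and with sides $\{1\}\times[k]$, so $\tau_k=\infty$. In the second, a realized box of length at least two with sides of size $k$ must have all sides equal to $[k]$, so $\tau_k=1$. Thus the DS and Natarajan dimensions of all orders together do not determine the exponent.

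We prove the lower bounds in Section~\ref{sec:lower} and the upper bounds in Sections~\ref{sec:compression}--\ref{sec:upper}. Section~\ref{sec:sharp} shows that neither power of $\tau$ can be improved, and Section~\ref{sec:transductive} treats transductive learning.

\subsection{Direct sums with the constant class}\label{sec:lower}

For part~(a), take a set as in the definition of $\DS_k$, on a sequence of length $m$. Choose the target uniformly from this set and the point uniformly from the sequence. Given all other labels, the label of an unseen point is uniform on at least $k+1$ values. The expected loss is therefore at least $(1-n/m)/(k+1)$, and we let $m\to\infty$.

The remaining lower bounds come from one construction. Let $r\geq1$, let $I$ be a finite set, and let $\pi$ be a distribution on $[k]^I$. For each $(j,i)\in[r]\times I$, suppose that we have a point $x_{ji}$ and a map $y_{ji}:\{0,1\}\times[k]\to\Y$ with the following properties.
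\begin{enumerate}
\item[(i)] If $y_{ji}(b,u)=y_{ji}(b',u')$, then $u=u'$. The two $k$-element sets $B_{ji}^b=\{y_{ji}(b,u):u\in[k]\}$, for $b=0,1$, are different.
\item[(ii)] For every $\theta\in\{0,1\}^r$ and all $a_1,\ldots,a_r$ in the support of $\pi$, some $h_{\theta,a}\in C$ satisfies $h_{\theta,a}(x_{ji})=y_{ji}(\theta_j,a_j(i))$ for all $j$ and $i$.
\end{enumerate}
Call $i\in I$ \emph{fresh} for $i_1,\ldots,i_T$ if, for $a\sim\pi$, the value $a(i)$ is uniform on $[k]$ and independent of $(a(i_1),\ldots,a(i_T))$.

\begin{lemma}\label{lem:lower}
Let $0<\alpha\leq1/4$ and $0<\beta\leq1$ satisfy $\beta n\alpha^2\leq r/32$. If $\beta<1$, assume that $C$ is dilutable. Let $\phi$ be the probability that $i$ is not fresh for $i_1,\ldots,i_T$, where $T\sim\Bin(n,\beta/r)$ and all the indices are independent and uniform on $I$. Then
\[
  \eps_k(n\mid C)\geq\beta\left(\frac{\alpha}{2k}-2\phi\right).
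\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly and $a_1,\ldots,a_r$ from $\pi$, all independently. An example from $D_{\theta,a}$ is generated as follows. With probability $1-\beta$, draw it from the distribution $D_0$ in~\eqref{eq:dilute}. Otherwise choose $(j,i)$ uniformly, choose a bit $b$ that equals $\theta_j$ with probability $1/2+\alpha$, and return
\[
  \bigl(x_{ji},\,y_{ji}(b,a_j(i))\bigr).
\]
Let $\Omega$ record each example of the first kind, and the tuple $(j,i,a_j(i),b)$ for each example of the second kind. The sample is a function of $\Omega$. Only the bits in $\Omega$ have a law depending on $\theta$, and
\[
  \KL\bigl(\Ber(1/2+\alpha)\,\|\,\Ber(1/2-\alpha)\bigr)\leq16\alpha^2.
\]
Changing one coordinate of $\theta$ therefore gives divergence at most $16\alpha^2\beta n/r\leq1/2$ between the laws of $\Omega$.

Let $\mu$ be the output of a learning rule. Fix $(j,i)$, condition on $\theta$, $\Omega$, and $\mu$, and suppose that $i$ is fresh for the indices observed together with $j$. Then $a_j(i)$ is still uniform. Let $q$ be the resulting law of a test label at $(j,i)$. By~(i), the expected accuracy of $h_{\theta,a}$ there is $q(B_{ji}^{\theta_j})$. Every label in $B_{ji}^{\theta_j}$ has mass at least $(1/2+\alpha)/k$, and every other label has mass at most $(1/2-\alpha)/k$. Since $|\mu(x_{ji})|\leq k$,
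\[
  q\bigl(B_{ji}^{\theta_j}\bigr)-q\bigl(\mu(x_{ji})\bigr)
  \geq\frac{2\alpha}{k}\,\one\bigl\{\mu(x_{ji})\neq B_{ji}^{\theta_j}\bigr\}.
\]
If $i$ is not fresh, the excess is at least $-1$. The expected excess of $\mu$ over $h_{\theta,a}$ at $(j,i)$ is thus at least
\[
  \frac{2\alpha}{k}\,\Prb\bigl(\mu(x_{ji})\neq B_{ji}^{\theta_j}\bigr)-2\phi.
\]
For fixed $i$, put $\widehat\theta_j=\one\{\mu(x_{ji})=B_{ji}^1\}$. If $\widehat\theta_j\neq\theta_j$, then $\mu(x_{ji})\neq B_{ji}^{\theta_j}$. By Lemma~\ref{lem:assouad}, the displayed probability has average at least $1/4$ over $j$. Average over $i$, multiply by $\beta$, and add the contribution of $D_0$, which is at least $-\eta$. Letting $\eta\to0$ proves the lemma.
\end{proof}

Now take two boxes of length $m$ as in the definition of $\tau$. Number the elements of $B_i^0$ and of $B_i^1$ by $[k]$ so that common labels receive the same number. This gives (i) and~(ii) with $r=1$, $I=[m]$, and $\pi$ uniform. Every unseen index is fresh, so $\phi\leq\beta n/m$.

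If $\tau=\infty$, choose $\beta=1$ and $\alpha=1/(8\sqrt n)$, and let $m\to\infty$. This proves the lower bound in~\eqref{eq:slow}. If $\tau<\infty$, choose
\[
  m=\tau,\qquad N=\min\{n,\tau^{2/3}\},\qquad
  \beta=\frac{N}{64kn},\qquad\alpha=\frac1{8\sqrt N}.
\]
Then $2\phi\leq1/(32k\sqrt N)$, and Lemma~\ref{lem:lower} gives $\eps_k(n\mid C)\geq\sqrt N/(2048k^2n)$. This proves~\eqref{eq:fast-lower}.

\subsection{Lists with short descriptions}\label{sec:compression}

For the upper bounds, assume $1\leq d<\infty$, fix $n$, and put
\[
  m=\min\{\tau,n\}.
\]
Let $S=((x_i,y_i))_{i\in[n]}$ be a sample. A list function \emph{covers} the indices in
\[
  \cov(\mu)=\{i\in[n]:y_i\in\mu(x_i)\}.
\]
A set $G\subseteq[n]$ is \emph{realizable} if some $h\in C$ covers it.

A \emph{decoder} maps finite words over $(\X\times\Y)\cup\{\#\}$ to $k$-list functions. It may depend on $C$, $k$, and $n$, but not on $S$. A \emph{description} of $\mu$ is a word that the decoder maps to $\mu$ and whose letters are examples from $S$ or the separator $\#$. The next two lemmas are versions of standard compression arguments~\cite{DMY16,CP23}.

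\begin{lemma}\label{lem:compress}
There are a decoder and an integer $1\leq s_0\leq Kk^2d\log(2n)$ such that every realizable $G$ is covered by a list function $\mu_G$ with a description of length at most $s_0$. The description contains no separator, and all lists of $\mu_G$ have size exactly $k$.
\end{lemma}

\begin{proof}
For empty $G$, use the empty word. Otherwise let $t=2(k+1)d$. By~\eqref{eq:realizable} and the minimax theorem, there is a distribution on $t$-tuples from $G$ under which the output of $A_0$ misses each fixed $i\in G$ with probability at most $1/(2k+2)$. Draw $R=\lceil6(k+1)\log(2n)\rceil$ independent tuples. By~\eqref{eq:chernoff} and a union bound, with positive probability every $i\in G$ is missed by fewer than $R/(k+1)$ of the $R$ outputs. The description is the concatenation of such tuples. At each point, the decoder keeps the labels that appear in more than $kR/(k+1)$ of the outputs. There are at most $k$ of them, and the list is completed to size $k$ by a fixed rule.
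\end{proof}

\begin{lemma}\label{lem:generalize}
Fix a decoder, a distribution $D$, a concept $h$, an integer $s\geq1$, and $0<\lambda\leq1/2$. Write $\Ex(\mu)=L_D(\mu)-L_D(h)$ and $G^\star=\cov(h)$. With probability at least $1-1/n$ over $S\sim D^n$, every $\mu$ that has a description of length at most $s$ and satisfies $|\cov(\mu)|\geq|G^\star|$ also satisfies
\[
  n\Ex(\mu)\leq2\lambda\,|G^\star\setminus\cov(\mu)|
  -\frac{|\cov(\mu)|-|G^\star|}{2}+\frac{5s\log(2n)}{\lambda}.
\]
\end{lemma}

\begin{proof}
Fix a word of length at most $s$ over $[n]\cup\{\#\}$. Substitute the corresponding examples, and let $\mu$ be the decoded function. Put
\[
  Z_i=\one\{y_i\notin\mu(x_i)\}-\one\{y_i\neq h(x_i)\},
  \qquad
  M_i=\exp\bigl(\lambda\Ex(\mu)-\lambda Z_i-\lambda^2Z_i^2\bigr).
\]
Condition on the examples used in the word. For each of them, $M_i\leq e$. The other $Z_i$ are independent with mean $\Ex(\mu)$. Since $e^{-z-z^2}\leq1-z$ for $|z|\leq1/2$, the corresponding $M_i$ have mean at most $e^{\lambda\Ex(\mu)}(1-\lambda\Ex(\mu))\leq1$. Hence $\E\prod_iM_i\leq e^s$.

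There are at most $(n+2)^s$ words. By Markov's inequality, with probability at least $1-1/n$ all of them satisfy
\[
  \prod_iM_i\leq n\,e^s(n+2)^s\leq(2n)^{5s}.
\]
Let $u=|G^\star\setminus\cov(\mu)|$ and $v=|\cov(\mu)\setminus G^\star|$, so that $\sum_iZ_i=u-v$ and $\sum_iZ_i^2=u+v$. Taking logarithms gives
\[
  n\Ex(\mu)\leq2\lambda u-(1-\lambda)(v-u)+\frac{5s\log(2n)}{\lambda}.
\]
Finally, $v-u=|\cov(\mu)|-|G^\star|\geq0$ and $1-\lambda\geq1/2$.
\end{proof}

\subsection{Hedging between two concepts}\label{sec:hedge}

The following lemma is the only place in the upper bound where the twin dimension is used. Given two realizable sets that are far apart, it covers substantially more examples than the smaller one contains, without enlarging the lists.

\begin{lemma}\label{lem:hedge}
There are a decoder and an integer $s_1$, with
\[
  \max\{s_0,m\}\leq s_1\leq K(k^2d+km)\log(2n),
\]
for which the following holds. Let $G_0$ and $G_1$ be realizable, with $|G_0|\geq|G_1|$ and $\Delta=|G_1\setminus G_0|\geq8m$. Then some $k$-list function $\mu$ with a description of length at most $s_1$ satisfies
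\[
  G_0\cap G_1\subseteq\cov(\mu),
  \qquad
  |\cov(\mu)|\geq|G_1|+\frac{\Delta}{8k}.
\]
\end{lemma}

\begin{proof}
Let $\mu_b=\mu_{G_b}$ for $b\in\{0,1\}$, and put
\[
  W=G_1\setminus\cov(\mu_0)\subseteq G_1\setminus G_0.
\]
For $i\in W$, the label $y_i$ belongs to $\mu_1(x_i)$ but not to $\mu_0(x_i)$, so the two lists differ. We first show that one of them can be shortened at almost every such point.

\smallskip
\emph{Step 1: a stable family of boxes.}
Given $T_0\subseteq G_0$ and $T_1\subseteq G_1$, let $V_b$ be the set of concepts that cover $T_b$. Let $\U$ be the family of sets $U\subseteq W$ such that, for both values of $b$, the class $V_b$ realizes $\prod_{i\in U}\mu_b(x_i)$ on $(x_i)_{i\in U}$. This family contains the empty set and is closed under taking subsets. Its members have size at most $m$, by the definition of $\tau$. Hence
\[
  1\leq|\U|\leq(n+1)^m.
\]
Say that a triple $(b,x,y)$ \emph{breaks} $U\in\U$ if $\{h\in V_b:h(x)=y\}$ does not realize $\prod_{i\in U}\mu_b(x_i)$.

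Start with $T_0=T_1=\emptyset$. As long as there are $b$ and $i\in G_b$ such that $(b,x_i,y_i)$ breaks at least a fraction $1/(16k)$ of the current family, add $i$ to $T_b$. Each addition removes exactly the broken sets from $\U$. The process therefore stops after at most $16km\log(n+1)$ additions. From now on, $T_b$, $V_b$, and $\U$ have their final values, and $U$ is uniform on $\U$. Then
\begin{equation}\label{eq:true-labels}
  \Prb\bigl((b,x_i,y_i)\text{ breaks }U\bigr)\leq\frac1{16k}
  \qquad\text{for }b\in\{0,1\},\ i\in G_b.
\end{equation}

\smallskip
\emph{Step 2: deleting labels.}
Let $W'=\{i\in W:\Prb(i\in U)\leq1/4\}$. Since $|U|\leq m$, we have $|W\setminus W'|\leq4m$. For $i\in W'$, closure under subsets gives
\[
  \Prb\bigl(U\cup\{i\}\in\U\bigr)=2\,\Prb(i\in U)\leq\frac12.
\]
If $U\cup\{i\}\notin\U$, then for some $b$ the class $V_b$ misses a vector of its box on $U\cup\{i\}$. If $y$ is the entry of that vector at $i$, then $(b,x_i,y)$ breaks $U$. There are $2k$ possible pairs $(b,y)$. Consequently, for every $i\in W'$ there are $b_i\in\{0,1\}$ and $y_i'\in\mu_{b_i}(x_i)$ with
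\begin{equation}\label{eq:spare-labels}
  \Prb\bigl((b_i,x_i,y_i')\text{ breaks }U\bigr)\geq\frac1{4k}.
\end{equation}

Draw $R=\lceil48k\log(4n)\rceil$ independent copies $U_1,\ldots,U_R$ of $U$. At most $3n$ triples occur in~\eqref{eq:true-labels} and~\eqref{eq:spare-labels}. By~\eqref{eq:chernoff} and a union bound, we can fix the copies so that each triple in~\eqref{eq:true-labels} breaks at most $R/(8k)$ of them, while each triple in~\eqref{eq:spare-labels} breaks more than $R/(8k)$. For every $x\in\X$, define
\[
  \nu_b(x)=\bigl\{y\in\mu_b(x):(b,x,y)\text{ breaks at most }R/(8k)\text{ of }U_1,\ldots,U_R\bigr\},
\]
and let $\X_b=\{x:|\nu_b(x)|<k\}$. Then $\nu_b$ still covers $G_b$, and $x_i\in\X_0\cup\X_1$ for every $i\in W'$.

\smallskip
\emph{Step 3: using the free position.}
Put
\[
  w_b=|\{i\in W:x_i\in\X_b\}|,
  \qquad
  z=|\{i\in G_0\setminus G_1:x_i\in\X_1\}|.
\]
Step~2 gives $|W|\leq4m+w_0+w_1$. Fix a linear order on $\Y$ and consider the following $2k+2$ candidates. Each is a $k$-list function that covers $G_0\cap G_1$.
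\begin{enumerate}
\item The function $\mu_0$. It covers at least $|G_0|+\Delta-|W|$ indices.
\item For $j\in[k]$, the function $\nu_0$ with the $j$th label of $\mu_1(x)$ added at each $x\in\X_0$. For some $j$, it covers at least $|G_0|+w_0/k$ indices.
\item For $j\in[k]$, the function $\nu_1$ with the $j$th label of $\mu_0(x)$ added at each $x\in\X_1$. For some $j$, it covers at least $|G_1|+z/k$ indices.
\item The function equal to $\nu_1$ on $\X_1$ and to $\nu_0$ elsewhere. It covers at least $|G_0|+w_1-z$ indices.
\end{enumerate}
Let $\mu$ be a candidate that covers the most indices, and write $|\cov(\mu)|=|G_1|+g$. Since $|G_0|\geq|G_1|$,
\[
  \Delta-|W|\leq g,\qquad w_0\leq kg,\qquad z\leq kg,\qquad w_1\leq g+z.
\]
It follows that $\Delta\leq4m+(2k+2)g\leq\Delta/2+4kg$, so $g\geq\Delta/(8k)$.

The function $\mu$ is determined by the descriptions of $\mu_0$ and $\mu_1$, the examples indexed by $T_0,T_1,U_1,\ldots,U_R$, and the number of the candidate. Separate these items by $\#$ and write the last one in unary with the same symbol. The length is at most
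\[
  2s_0+16km\log(n+1)+Rm+(R+4)+(2k+2),
\]
which gives the required $s_1$.
\end{proof}

\subsection{The learning rule}\label{sec:upper}

Set
\[
  \kappa=\frac1{16k},\qquad
  \Lambda_0=5s_0\log(2n),\qquad
  \Lambda_1=5s_1\log(2n),\qquad
  t=\frac{96\Lambda_1}{\kappa^2}.
\]
Given $S$, let $G_0$ be a realizable set of maximum size. Call a realizable set $G$ a \emph{rival} if
\[
  |G_0|-|G|\leq\kappa\,|G\setminus G_0|.
\]
The set $G_0$ is itself a rival. Choose a rival $G_1$ that maximizes $\Delta=|G_1\setminus G_0|$. If $\Delta\leq t$, output $\mu=\mu_{G_0}$. Otherwise $\Delta>t\geq8m$, and we output the function $\mu$ of Lemma~\ref{lem:hedge}. With fixed tie-breaking, this rule is deterministic.

Fix $D$ and $h\in C$, and let $\Ex$ and $G^\star$ be as in Lemma~\ref{lem:generalize}. Apply that lemma to the two decoders, with lengths $s_0$ and $s_1$ and parameters
\[
  \lambda_0=\sqrt{\Lambda_0/t}\leq\frac\kappa4,
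  \qquad
  \lambda_1=\frac{\kappa}{24},
\]
respectively. Both conclusions hold with probability at least $1-2/n$, and we work on this event.

Put $a=|G_0|-|G^\star|\geq0$. If $G^\star$ is a rival, then $|G^\star\setminus G_0|\leq\Delta$. If it is not, then $|G^\star\setminus G_0|<a/\kappa$. In both cases,
\begin{equation}\label{eq:rival}
  |G^\star\setminus G_0|\leq\Delta+\frac a\kappa.
\end{equation}

Suppose first that $\Delta\leq t$. The output covers $G_0$, so~\eqref{eq:rival} gives
\[
  n\Ex(\mu)\leq2\lambda_0\left(t+\frac a\kappa\right)-\frac a2+\frac{\Lambda_0}{\lambda_0}
  \leq3\sqrt{\Lambda_0t}.
\]

Suppose next that $\Delta>t$. Since $G_1$ is a rival, we have $|G_1|\geq|G_0|-\kappa\Delta$ and $|G_0\setminus G_1|\leq2\Delta$. By Lemma~\ref{lem:hedge} and~\eqref{eq:rival},
\begin{align*}
  |\cov(\mu)|-|G^\star|&\geq|G_1|+2\kappa\Delta-|G^\star|\geq a+\kappa\Delta,\\
  |G^\star\setminus\cov(\mu)|&\leq|G^\star\setminus G_0|+|G_0\setminus G_1|\leq3\Delta+\frac a\kappa.
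\end{align*}
Therefore
\[
  n\Ex(\mu)\leq\frac{\kappa}{12}\left(3\Delta+\frac a\kappa\right)-\frac{a+\kappa\Delta}{2}+\frac{24\Lambda_1}{\kappa}
  \leq\frac{\kappa(t-\Delta)}{4}\leq0.
\]

Outside the event we use $\Ex(\mu)\leq1$. Hence $\E[\Ex(\mu)]\leq(3\sqrt{\Lambda_0t}+2)/n$. The rule does not depend on $D$ or $h$, so the bounds on $s_0$ and $s_1$ yield
\[
  \eps_k(n\mid C)\leq Kk^3\log^2(2n)\,\frac{d+\sqrt{d\min\{\tau,n\}}}{n}.
\]
This implies~\eqref{eq:fast}. It also implies the upper bound in~\eqref{eq:slow} when $d\leq n$, and that bound is trivial when $d>n$. Theorem~\ref{thm:main} is proved.

\subsection{Sharpness of the fast rate}\label{sec:sharp}

For $k=1$, a class of constants has rate $n^{-1/2}$ however many labels it uses~\cite{MDG26}. For $k\geq2$, such a class shows that~\eqref{eq:fast} cannot be free of logarithms.

\begin{proposition}\label{prop:constants}
Let $k\geq2$, let $\Y$ be infinite, and let $C$ consist of all constant functions. Then $\DS_k(C)=\tau_k(C)=1$, and $\eps_k(n\mid C)\geq c\log n/(kn)$ for all sufficiently large $n$.
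\end{proposition}

\begin{proof}
The dimensions are immediate. Fix one point and $M=\lceil32k^2n/\log n\rceil$ labels, and choose one of these labels $\theta$ uniformly. Give $\theta$ mass $(2k+1)/(M+2k)$ and each of the others mass $1/(M+2k)$. The $\chi^2$ divergence of this law from the uniform law is at most $4k^2/M$, and hence so is the KL divergence.

Let $p$ be the probability that the learner's list contains $\theta$. With uniform data this probability would be at most $k/M$. The data processing inequality gives
\[
  p\log(M/k)-\log2\leq\frac{4k^2n}{M}\leq\frac{\log n}{8},
\]
so $p\leq1/4$ for large $n$. The expected excess risk is then at least
\[
  \frac{(2k+1)-(k+2kp)}{M+2k}\geq\frac{k}{2(M+2k)}\geq\frac{c\log n}{kn}.
  \qedhere
\]
\end{proof}

We turn to the powers of $\tau$, with $k=2$. Let $H\subseteq\{-1,+1\}^I$ have VC dimension $m\geq1$. Define a class $C_r(H)$ on $([r]\times I)\cup\{*\}$, with labels $\{0,1\}\times\{-1,+1\}$, whose concepts are
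\[
  (j,i)\mapsto(\theta_j,a_j(i)),\quad *\mapsto(0,+1),
  \qquad\theta\in\{0,1\}^r,\quad a_1,\ldots,a_r\in H.
\]
Thus each of the $r$ blocks carries its own copy of $\F\otimes H$, and the point $*$ makes the class dilutable. The label of one point fixes the bit $\theta_j$ throughout its block. A sequence witnessing $\DS_2$ therefore has at most one point in each block. Likewise, if a realized box with sides of size two has several points in a block, then $H$ shatters them. Both resulting bounds are attained, so
\[
  \DS_2(C_r(H))=r,\qquad\tau_2(C_r(H))=rm.
\]
Let $H_{\mathrm{cube}}=\{-1,+1\}^{[m]}$, and let $H_{\mathrm{par}}$ consist of the parities $i\mapsto(-1)^{\langle w,i\rangle}$ on $\mathbb F_2^m$. Both have VC dimension $m$.

\begin{proposition}\label{prop:exponents}
For all $r,m\geq1$ and $n\geq rm$,
\[
  \eps_2\bigl(n\mid C_r(H_{\mathrm{cube}})\bigr)\asymp\frac{rm^{1/3}}{n},
  \qquad
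  \eps_2\bigl(n\mid C_r(H_{\mathrm{par}})\bigr)\geq\frac{c\,rm^{1/2}}{n}.
\]
Moreover, for every $n\geq1$ there is a randomized rule for $C_r(H_{\mathrm{cube}})$ whose excess risk $\overline\Ex$, averaged over its coins but not over the sample, satisfies
\begin{equation}\label{eq:positive-part}
  \E\bigl[\max\{\overline\Ex,0\}\bigr]\leq\frac{Krm^{1/3}}{n}
\end{equation}
under every distribution.
\end{proposition}

The first class matches~\eqref{eq:fast-lower} when $r=1$. The second matches~\eqref{eq:fast} up to the logarithmic factor, since $rm^{1/2}=\sqrt{d\tau}$.

\begin{proof}
Apply Lemma~\ref{lem:lower} on $m$ shattered points in each block, with $\pi$ uniform, $\beta=rm^{2/3}/(128n)$, and $\alpha=m^{-1/3}/8$. Then $2\phi\leq m^{-1/3}/64$, which gives the lower bound $c\,rm^{1/3}/n$ for both classes.

For parities, apply the lemma on all of $\mathbb F_2^m$, with $\pi$ uniform on $H_{\mathrm{par}}$, $\beta=rm/(2n)$, and $\alpha=1/(8\sqrt m)$. An index outside the span of the observed indices is fresh, so
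\[
  \phi\leq\E\bigl[2^{T-m}\bigr]\leq(\sqrt e/2)^m.
\]
This gives $c\,rm^{1/2}/n$ when $m$ exceeds a universal constant. For smaller $m$, the previous bound suffices.

It remains to prove~\eqref{eq:positive-part}. Consider one block, the distribution conditioned on it, and two independent samples of size $\ell\geq1$. Write labels as $(b,u)$ and put
\[
  \psi=\Prb(b=1)-\frac12,\qquad\gamma=\frac{\ell}{64(\ell+2m)}.
\]
Let $\widehat\psi$ be the empirical value of $\psi$ on the first sample. For each cell $v=(i,b)$, let $z_v$ be the mean of $u$ over the examples of the second sample in that cell, with $z_v=0$ if there are none. The rule is as follows. If $\widehat\psi>\gamma$, always list the two labels with $b=1$. If $\widehat\psi<-\gamma$, always list the two labels with $b=0$. Otherwise \emph{hedge}: at the point $i$, for each $b$, list $(b,+1)$ with probability $(1+z_{(i,b)})/2$ and $(b,-1)$ with the remaining probability.

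Let $p_v$ be the mass of the cell $v$, and discard cells of mass zero. Put
\[
  \delta_v=\E\bigl[u\,\one\{(i,b)=v\}\bigr],\qquad
  \sigma=\sum_v|\delta_v|,\qquad Z=\sum_v\delta_vz_v.
\]
Hedging has accuracy $(1+Z)/2$. A cell is occupied with probability $q_v=1-(1-p_v)^\ell\geq\ell p_v/(1+\ell p_v)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:memory}
  \E Z=\sum_v\frac{\delta_v^2q_v}{p_v}\geq\frac{\sigma^2}{\sum_vp_v/q_v}\geq\frac{\sigma^2}{1+2m/\ell}=64\sigma^2\gamma.
\end{equation}
As in the $\ell_2$ estimate of~\cite{MDG26}, the variance does not depend on the number of cells. Given the cell counts $N_v$, the variance of $Z$ is at most $\sum_v2p_v^2/(N_v+1)$, whose mean is at most $2/\ell$ by~\eqref{eq:inverse}. The conditional mean of $Z$ is $\sum_v(\delta_v^2/p_v)\one\{N_v>0\}$. These indicators are pairwise negatively correlated, so this sum has variance at most $\sum_vp_v^2(1-p_v)^\ell\leq1/\ell$. Consequently,
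\[
  \omega=|\widehat\psi-\psi|+|Z-\E Z|
  \qquad\text{satisfies}\qquad
  \E[\omega^2]\leq\frac7\ell.
\]

By symmetry, assume $\psi\geq0$. The best accuracy $p^\star$ of a concept is at most $1/2+\psi$, and also at most $1/4+\psi/2+\sigma/2$. If $\sigma>1/4$, use the first bound and~\eqref{eq:memory}. If $\sigma\leq1/4$, use the second bound and $\E Z\geq0$. Either way,
\[
  p^\star-\frac{1+\E Z}{2}\leq\psi-2\gamma.
\]
If the rule hedges, then $\psi\leq\gamma+|\widehat\psi-\psi|$, and its excess is at most $\omega-\gamma$. If it chooses $b=1$, its excess is at most zero. If it chooses $b=0$, then $\omega\geq\psi+\gamma$ and its excess is at most $2\psi$. In all cases the positive part of the excess is at most $2\omega\one\{\omega\geq\gamma\}$. Its mean is at most
\[
  2\min\left\{\sqrt{\frac7\ell},\frac{7}{\ell\gamma}\right\}\leq\frac{Km^{1/3}}{\ell},
\]
where we use the first term for $\ell\leq m^{2/3}$ and the second otherwise.

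A block that receives $N\geq0$ examples can therefore be learned with expected positive excess at most $Km^{1/3}/(N+1)$, the cases $N\leq1$ being trivial. Learn the blocks separately and list $(0,+1)$ at $*$. Weighting the blocks by their masses and applying~\eqref{eq:inverse} gives~\eqref{eq:positive-part}.
\end{proof}

\subsection{Transductive learning}\label{sec:transductive}

In the agnostic transductive model~\cite{DKY25}, an adversary fixes $n$ labeled examples. The learner sees all the points and all the labels but one, chosen uniformly, and predicts at the remaining point. Its excess is its expected loss minus the smallest average loss of a concept on the $n$ examples.

\begin{theorem}[PAC and transductive rates differ]\label{thm:transductive}
Let $k=2$ and $0<\eps\leq1/4$, and let $r\geq1/\eps$ be an integer. There is a finite class on four labels with the following properties.
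\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, some rule uses at most $Kr\eps^{-5/3}\log(2/\delta)$ independent examples and, under every distribution, has excess risk at most $\eps$ with probability at least $1-\delta$.
\item[(b)] For every $1\leq n\leq r\eps^{-2}/32$, every transductive learner has excess greater than $\eps$ on some $n$ examples.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $C_r(H_{\mathrm{cube}})$ with $m=\lfloor1/(16\eps^2)\rfloor\geq1/(32\eps^2)$.

By~\eqref{eq:positive-part} and Markov's inequality, $Krm^{1/3}/\eps$ examples give $\overline\Ex\leq\eps/4$ with probability at least $1/2$. Losses lie in $[0,1]$, so for a fixed sample a draw of the coins has excess at most $\overline\Ex+\eps/4$ with probability at least $\eps/5$. Use $O(\log(2/\delta))$ independent samples and $\lceil5/\eps\rceil$ draws for each. With probability at least $1-\delta/2$, one of the resulting functions has excess at most $\eps/2$. Select the empirically best function on $K\eps^{-2}\log(2/(\eps\delta))$ further examples. By Hoeffding's inequality, this loses at most $\eps/2$ with probability at least $1-\delta/2$. Since $r\geq1/\eps$, the total number of examples is as stated in~(a).

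For~(b), choose $n\leq rm$ distinct points other than $*$ and label them independently and uniformly. Every learner has expected accuracy at most $1/2$. In a block containing $n_j\leq m$ of the points, some concept fits all examples whose bit $b$ is the majority bit. A sum of $n_j$ independent uniform signs has expected absolute value at least $\sqrt{n_j/3}$, by its second and fourth moments. The expected excess is therefore at least
\[
  \frac1n\sum_{j=1}^r\sqrt{\frac{n_j}{12}}\geq\frac1{\sqrt{12m}}>\eps.
  \qedhere
\]
\end{proof}

Since $r$ is arbitrary, no additive term depending only on $\eps$ and $\delta$ can close this gap.

\section{Conclusion}

A $k$-list learnable class has agnostic rate $n^{-1/2}$, up to logarithmic factors, if its twin dimension is infinite. Otherwise its rate is $O(n^{-1}\log^2n)$, and the exponent is exact for every nontrivial dilutable class. No intermediate exponent occurs, and all list sizes above the smallest learnable one have the fast rate. In the fast case, the dependence on the twin dimension lies between $\tau^{1/3}$ and $\tau^{1/2}$, and both powers are attained. The class that attains the smaller power separates agnostic PAC learning from agnostic transductive learning. We have not optimized the dependence on $k$, and we do not know whether one logarithm suffices in~\eqref{eq:fast}.

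\end{document}
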